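# The least overhead of budgeted parallel search on conditional Galton-Watson trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted parallel search a master gives each worker a subtree and a limit on the number of nodes it may explore, and never interrupts it. Avis and Devroye counted the restarts that a fixed budget causes on a conditional Galton-Watson tree. We determine how much can be gained by choosing budgets adaptively when idle time is counted as well. For a critical offspring law of finite variance $\sigma^2>0$, a tree of $n$ nodes, $p\ge2$ workers and a constant restart cost $r$, the least expected overhead is of order $p\sqrt n+\sqrt{pn\ln n}$. If $p=o(\ln n)$, it is asymptotic to $\frac{\pi}{2}r\sigma\sqrt{(p-1)n\ln n}$. The lower bounds hold even for a master that knows $n$ and observes every worker. The upper bounds come from an explicit rule that needs only $p$, $\sigma$ and the number of outstanding jobs.

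## 1 Introduction

Reverse search and many other enumeration methods visit every node of a tree that is known only through an oracle. Such a search is easy to divide among processors but hard to divide evenly. Avis and Jordan (2015, 2017) balance the load by *budgeting*. A worker receives the root of a subtree, explores at most $b$ of its nodes, and hands the roots of the unexplored parts back to a master, which keeps them on a job list. Time is lost in two ways. Every job has a restart cost, which favours large budgets. Workers stand idle when the list is empty, which favours small ones.

Avis and Devroye (2017) analyzed the first loss. On a critical Galton-Watson tree with offspring variance $\sigma^2$, conditioned to have $n$ nodes, a fixed budget $b$ produces about $n/\mu_b$ jobs, where $\mu_b\sim\sqrt{8b/\pi\sigma^2}$. They discuss idle time only informally, and likewise the fact that real masters change the budget during a run. The *mts* code of Avis and Jordan (2017), for instance, switches among three settings according to the length of the list. How small can the two losses together be made by any choice of budgets?

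We answer this question for the same trees, with a constant restart cost. For a fixed number $p\ge2$ of workers, a single budget loses $\Omega(n^{2/3})$ units of work on average, however it is tuned to $n$. The best adaptive budgets lose $\Theta(\sqrt{n\ln n})$, and we find the leading constant. For arbitrary $p\ge2$ the least expected loss is $\Theta(p\sqrt n+\sqrt{pn\ln n})$.

The logarithm arises because workers cannot be interrupted. Suppose that $y$ nodes are waiting and one of them is handed out with budget $b$. There is a chance, governed by the factor $\exp(-y^2/2\sigma^2(p-1)b)$, that the other workers finish everything else before this job returns. Typically $y$ is of order $\sqrt n$ and such a stall wastes $n^{1-o(1)}$ units, so its probability must be held to about $n^{-1/2}$. For fixed $p$ this limits the budget to order $y^2/\ln y$.

The natural benchmark is given by schedulers that may take work from a busy processor. On a tree of height $H$ and degree at most $\Delta$, Wu and Kung (1991) balance the load with at most $p\Delta H$ transfers, and they also give worst-case lower bounds. For bounded degrees, the work stealing scheduler of Blumofe and Leiserson (1999) loses $O(pH)$ units on average. On our trees, with bounded degrees, both bounds are $O(p\sqrt n)$ in expectation. Budgeting reaches this order if and only if $p=\Omega(\ln n)$.

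The sum of scheduling cost and idle time is also the usual objective when independent tasks are handed out in chunks; see Bast (2000). There the number of tasks is given and jobs create no new jobs. Bodini, Coti and David (2016) analyze the parallel generation of binary Galton-Watson trees with unlimited threads. We know of no earlier lower bound for adaptive budgets.

Section 2 defines the scheduling model and our budget rule, and Section 3 states the results. Section 4 collects random walk estimates. The lower bounds are proved in Section 5 and the upper bounds in Section 6. Section 7 discusses their scope.

## 2 Budgeted tree search with $p$ workers

A node is *expanded* when its children are generated. It is *open* if it has not been expanded and is either the root or a child of an expanded node.

There are $p\ge2$ workers, and the search proceeds in steps $s=0,1,2,\dots$. The job list initially contains the root. At the beginning of a step the master may remove nodes from the list and give them to free workers, one node to a worker, each with a budget $b\in\{1,2,\dots,\infty\}$. This starts a *job*. The worker first spends $r$ steps restarting, where $r\ge1$ is a fixed integer. It then expands the nodes of its subtree in depth first order, one per step, until the subtree is exhausted or $b$ nodes have been expanded. At the end of that step the open nodes of the subtree join the list and the worker is free. These are the jobs of Avis and Devroye. The *size* of a job is the number of nodes it expands.

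Suppose that a tree with $n$ nodes is searched in $M$ steps, using $R$ jobs and with $I$ idle worker-steps. The *overhead* is the number of worker-steps in which no node is expanded,
$$W=pM-n=rR+I.$$
For example, let $p=2$ and $r=1$, and let the root have two children, one a leaf and the other the top of a path of four nodes. Give the root budget 1 and both children budget $\infty$. Then $n=6$, $M=7$, $R=3$, $I=5$ and $W=8$.

A *policy* is any rule for the master's decisions that completes the search with probability one. It may use $n$, independent random bits, and the outcome of every expansion made in earlier steps, including those inside running jobs. It may leave workers idle on purpose.

Our own policy uses much less. For a parameter $\kappa>1$ and real $\ell\ge1$, let
$$\beta(\ell)=\left\lceil\frac{\ell^2}{2\kappa\sigma^2(p-1)(\ln\ell+3p)}\right\rceil .$$
This is a nondecreasing function of $\ell$.

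> **Algorithm 1** (the master, at the beginning of each step)
>
> 1. $L\leftarrow$ (number of nodes on the list) + (number of jobs in progress)
> 2. **while** some worker is free and the list is not empty **do**
> 3. &emsp; give that worker the first node on the list, with budget $\beta(L)$

## 3 The probabilistic model and our main results

Let $\xi$ be an offspring distribution with $\mathbf E\xi=1$ and variance $0<\sigma^2<\infty$. Let $d$ be the greatest common divisor of its support, and let $N$ be the size of the Galton-Watson tree. We write $\mathbf P,\mathbf E$ for the unconditional tree and $\mathbf P_n,\mathbf E_n$ for the tree conditioned on $N=n$. Throughout, $n$ is large, $n\equiv1\pmod d$, and $p$ may depend on $n$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\xi$, $r$ and any parameter declared fixed, but not on $n$, $p$ or the policy. Put
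$$\rho=\frac\pi2\,\sigma\sqrt{(p-1)\,n\ln n}.$$

**Theorem 1.** *The following hold for every policy as $n\to\infty$.*

*(i) If $2\le p\le\ln n$, then $\mathbf E_nW\ge(1-o(1))\,r\rho$. More precisely, for such $p$ and fixed $0<\kappa<1$,*
$$\mathbf E_nW\le n^{1-\kappa/2}\quad\text{implies}\quad\mathbf E_nR\ge(\sqrt\kappa-o(1))\,\rho .$$

*(ii) If $p\ge\ln n$, then $\mathbf E_nW\ge cp\sqrt n$.*

*(iii) If $p\ge2$ is fixed and all jobs have the same budget $b=b(n)$, then $\mathbf E_nW\ge cn^{2/3}$.*

**Theorem 2.** *Fix $\kappa>1$. For all $p\ge2$, Algorithm 1 has*
$$\mathbf E_nW\le C\left(p\sqrt n+\sqrt{pn\ln n}\right).$$
*If $p=o(\ln n)$, it has $\mathbf E_nW\le(\sqrt\kappa+o(1))\,r\rho$.*

Let $W^*(n,p)$ be the infimum of $\mathbf E_nW$ over all policies. Combining the theorems, and letting $\kappa\downarrow1$ in the second, gives our main conclusion.

**Corollary.** *Uniformly in $p\ge2$, we have $W^*(n,p)=\Theta\big(p\sqrt n+\sqrt{pn\ln n}\big)$. If $2\le p=o(\ln n)$, then*
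$$W^*(n,p)\sim\frac\pi2\,r\sigma\sqrt{(p-1)\,n\ln n}.$$

## 4 Preliminary results: the random walk of open nodes

Number the expansions by step, and within a step by worker. By *time* $t$ we always mean the moment after $t$ expansions, and $t(s)$ is the time at which step $s$ begins. The *increment* of an expansion is the number of children minus one. The number of open nodes at time $t$, denoted $Q(t)$, is one plus the sum of the first $t$ increments.

Let $S_m$ be a random walk from 0 with increments distributed as $\xi-1$. Let $F_y$ be the total size of $y$ independent unconditional trees. It is distributed as the time at which $S$ first hits $-y$. Write $f(y,m)=\mathbf P\{F_y=m\}$.

The *state* at time $t$ is $(y,m)=(Q(t),n-t)$. Given the history up to a stopping time, the subtrees of the $y$ open nodes are independent unconditional trees under $\mathbf P$. Hence the conditional probability of $N=n$ is $f(y,m)$, and under $\mathbf P_n$ the same subtrees are conditioned to have total size $m$. It follows that the law of $Q$ does not depend on the policy. Under $\mathbf P$ it is that of $1+S$ stopped at 0, the process used by Avis and Devroye for one worker.

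For a job $j$, let $t_j$ be the time at which its first step begins, $(y_j,m_j)$ the state at that time, and $N_j$ its size. Conditional expectations for a job are taken given the history at its start.

We need some known facts. For $y,m\ge1$ we have $f(y,m)=(y/m)\mathbf P\{S_m=-y\}$ (Dwass, 1969). The local limit theorem (Petrov, 1975) therefore gives
$$f(y,m)=\frac{d\,y}{\sigma\sqrt{2\pi}\,m^{3/2}}\left(e^{-y^2/2\sigma^2m}+o(1)\right)\tag{1}$$
as $m\to\infty$, uniformly in $y\equiv m\pmod d$. Janson (2006, Lemma 2.1) proved that $\mathbf P\{S_m=-y\}\le Cm^{-1/2}e^{-cy^2/m}$ for all $m\ge1$ and $y\ge0$. After reducing $c$, this gives
$$f(y,m)\le\frac{Cy}{(m+y^2)^{3/2}}\,e^{-cy^2/m}\le\frac{C}{m+y^2}.\tag{2}$$
From (1), as in Avis and Devroye (2017),
$$f(1,n)\asymp n^{-3/2},\qquad\mathbf P\{N\ge k\}\asymp k^{-1/2},\qquad\mu_b:=\mathbf E\min(N,b)\sim\sqrt{8b/\pi\sigma^2}.\tag{3}$$
The central limit theorem and $\mathbf P\{\xi=0\}>0$ give
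$$\mathbf P\{F_y\le y^2\}\ge c\qquad\text{for all }y\ge1.\tag{4}$$
The height $H$ satisfies $\mathbf E_nH\asymp\sqrt n$ (Addario-Berry, Devroye and Janson, 2013).

Under $\mathbf P_n$ we have, in law for the uniform norm,
$$\big(Q(\lfloor nx\rfloor)/\sqrt n\big)_{0\le x\le1}\to\sigma\mathbf e,\tag{5}$$
where $\mathbf e$ is standard Brownian excursion; see Duquesne (2003) and the references in Avis and Devroye (2017). In particular,
$$\omega:=\max\big\{|Q(t)-Q(t')|:|t-t'|\le n/\sqrt{\ln n}\big\}$$
is $o(\sqrt n)$ in probability. The variable $\mathbf e(x)$ is distributed as $\sqrt{x(1-x)}$ times the length of a standard normal vector in $\mathbb R^3$, so
$$\mathbf E\int_0^1\frac{dx}{\mathbf e(x)}=\sqrt{\frac2\pi}\int_0^1\frac{dx}{\sqrt{x(1-x)}}=\sqrt{2\pi}.\tag{6}$$

Set $A=\sigma^2\sqrt{\pi(p-1)(\ln n)/8}$, so that $\rho=A\sqrt{2\pi n}/\sigma$. By (3),
$$b\sim\frac{y^2}{\kappa\sigma^2(p-1)\ln n}\to\infty\quad\text{implies}\quad\mu_b\sim\frac{y}{\sqrt\kappa\,A}.\tag{7}$$

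For fixed $\delta\in(0,1)$, call a state *central* if $\delta\sqrt n\le y\le\sqrt n/\delta$ and $m\ge\delta n$. A job is central if it starts in such a state. Every state has $y\equiv m\pmod d$, so (1) gives $f(y,m)\asymp1/n$ for central states.

**Lemma 1.** *Let $\varepsilon_n\to0$. Under $\mathbf P_n$, a central job with budget $b\le\varepsilon_nn$ has conditional expected size $(1+o(1))\mu_b$, uniformly in the state and in $b$.*

*Proof.* Let $Z_k$ be the number of open nodes of an unconditional tree after $k$ expansions, with $Z_k=0$ for $k\ge N$. The subtree of the job has more than $k$ nodes with conditional probability
$$\mathbf E\left\{\frac{f(y-1+Z_k,\,m-k)}{f(y,m)};\ Z_k>0\right\}.$$
The ratio is bounded, by (2). By (1), it is $1+o(1)$ when $k<b$ and $Z_k\le\varepsilon_n^{1/4}\sqrt n$. Since $\mathbf EZ_k=1$, the last inequality fails with probability at most $\varepsilon_n^{-1/4}n^{-1/2}$, which is $o(\mathbf P\{N>k\})$ by (3). Now sum over $0\le k<b$. $\square$

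The next lemma is a standard moderate deviation bound.

**Lemma 2.** *If $y,v$ are positive integers with $y^2/v\to\infty$ and $y/v\to0$, then*
$$\mathbf P\{F_y\le v\}\ge\exp\big(-(1+o(1))\,y^2/2\sigma^2v\big).$$

*Proof.* Fix $x>0$ and let $k=\lceil y^2/\sigma^2x^2v\rceil$. Then $v/k\to\infty$ and $y/k\sim x\sigma\sqrt{v/k}$. The walk hits $-y$ by time $v$ if it falls by at least $y/k$ in each of $k$ consecutive stretches of length $\lfloor v/k\rfloor$. This has probability $(\Phi(-x)+o(1))^k$, where $\Phi$ is the normal distribution function. Finally, $-\ln\Phi(-x)\sim x^2/2$ as $x\to\infty$. $\square$

For real $y\ge1$ and $0\le t\le n$, define
$$g(t,y)=\frac{y^3\,n^{3/2}}{(t+y^2)^{3/2}\,(n-t+y^2)^{3/2}}.$$

**Lemma 3.**

*(a) For $t\ge1$, $\mathbf P\{Q\text{ visits }[1,y]\text{ during }[t,t+y^2)\}\le Cy^2t^{-3/2}$.*

*(b) If $\tau_y$ is the first time at which $Q\ge y$, then $\mathbf E\{Q(\tau_y);\tau_y<\infty\}\le1$. Hence $\mathbf P\{\tau_y<\infty\}\le1/y$.*

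*(c) If $z\ge cy$ and $t\le t'\le t+Cy^2$, then $f(z,n-t')\le C'z\,(n-t+y^2)^{-3/2}$, where $C'$ depends on $c$ and $C$.*

*(d) For an integer $1\le u\le y^2$, the sum of $g(t,y)$ over the multiples $t$ of $u$ in $[0,n)$ is at most $C\min(y^2,n)/u$.*

*Proof.* By (4), the probability in (a) is at most $C\,\mathbf P\{t<N\le t+2y^2\}$, and (2) applies. Part (b) is optional stopping for the nonnegative martingale $Q$. Part (c) follows from (2), since $f(z,n-t')=0$ when $t'\ge n$. In (d), one of $t$ and $n-t$ is at least $n/2$, so the sum is at most
$$\frac{Cy^3n^{3/2}}{(n+y^2)^{3/2}}\sum_{i\ge0}(iu+y^2)^{-3/2}\le\frac{Cy^2}{u}\left(\frac n{n+y^2}\right)^{3/2}.\qquad\square$$

## 5 Proof of Theorem 1

### Part (i)

The first claim follows from the second by letting $\kappa\uparrow1$, because $W\ge rR$ and $\rho=o(n^{1-\kappa/2})$. So assume $\mathbf E_nW\le n^{1-\kappa/2}$, and fix $\varepsilon,\delta\in(0,1)$. For $1\le y\le\sqrt n/\delta$, put
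$$\bar y=\max(y,\lceil\delta\sqrt n\rceil),\qquad v(y)=\left\lceil\frac{(1+\varepsilon)\bar y^2}{\kappa\sigma^2\ln n}\right\rceil,\qquad b^*(y)=\left\lceil\frac{(1+\varepsilon)v(y)}{p-1}\right\rceil .$$
Both $v(y)$ and $p\,b^*(y)$ are of order $n/\ln n$. Consider the jobs with $y_j\le\sqrt n/\delta$ and $m_j\ge\delta n$. Call such a job *long* if its budget is at least $b^*(y_j)$, and *short* otherwise.

We first show that long jobs expand few nodes. Let a long job $j$ start in state $(y,m)$, and write $v=v(y)$. Let $\mathcal E_j$ be the event that the subtrees of the other $y-1$ open nodes have total size at most $v$.

On $\mathcal E_j$ the job's own subtree has at least $m-v\ge b^*(y)$ nodes, so the job lasts at least $b^*(y)$ steps. Until it ends, the other workers have access to at most $v$ nodes. They therefore waste at least $(p-1)b^*(y)-v\ge\varepsilon v$ worker-steps. At most $p$ jobs are in progress in any step, so
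$$pW\ge\varepsilon\sum_{j\text{ long}}v(y_j)\,1_{\mathcal E_j}.\tag{8}$$

If $f(y-1,k)>0$, then $m-k\equiv1\pmod d$. Thus (2), (3) and Lemma 2 show that the conditional probability of $\mathcal E_j$ is
$$\sum_{k\le v}\frac{f(y-1,k)\,f(1,m-k)}{f(y,m)}\ \ge\ \frac cy\,\mathbf P\{F_{y-1}\le v\}\ \ge\ \frac cy\,\mathbf P\{F_{\bar y}\le v\}\ \ge\ \frac1y\,n^{-\kappa/(2+2\varepsilon)-o(1)}.$$
The $y$ subtrees are exchangeable, so the conditional expectation of $N_j$ is at most $m/y\le n/y$. Taking expectations in (8), we obtain
$$\mathbf E_n\sum_{j\text{ long}}N_j\ \le\ n\,\mathbf E_n\sum_{j\text{ long}}\frac1{y_j}\ \le\ n^{\kappa/(2+2\varepsilon)+o(1)}\,\mathbf E_nW=o(n).\tag{9}$$

Now let $\mathcal S$ be the set of short central jobs. By Lemma 1 and (7), a job in $\mathcal S$ has conditional expected size at most $(1+\varepsilon+o(1))\,y_j/(\sqrt\kappa A)$. Hence
$$\mathbf E_nR\ge\frac{\sqrt\kappa\,A}{1+\varepsilon+o(1)}\ \mathbf E_n\sum_{j\in\mathcal S}\frac{N_j}{y_j}.\tag{10}$$

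Let $G$ be the event that $\max Q\le\sqrt n/\delta$ and $\omega\le\delta\sqrt n$. On $G$, take $t\le(1-\delta)n$ with $Q(t)\ge2\delta\sqrt n$. The job $j$ that makes expansion number $t+1$ is either long or short. If it is short, then $t-t_j\le p(r+b^*(y_j))=O(n/\ln n)$, so $|y_j-Q(t)|\le\delta\sqrt n$ and $j\in\mathcal S$. Therefore
$$\sum_{j\in\mathcal S}\frac{N_j}{y_j}\ \ge\ 1_G\sum_{t\le(1-\delta)n}\frac{1_{[Q(t)\ge2\delta\sqrt n]}}{Q(t)+\delta\sqrt n}\ -\ \frac1{\delta\sqrt n}\sum_{j\text{ long}}N_j .$$
By (5), (9) and Fatou's lemma,
$$\liminf_{n\to\infty}\frac1{\sqrt n}\,\mathbf E_n\sum_{j\in\mathcal S}\frac{N_j}{y_j}\ \ge\ \mathbf E\left\{1_{[\sigma\max\mathbf e<1/\delta]}\int_0^{1-\delta}\frac{1_{[\sigma\mathbf e(x)>2\delta]}}{\sigma\mathbf e(x)+\delta}\,dx\right\}.$$
By (6), the right side increases to $\sqrt{2\pi}/\sigma$ as $\delta\downarrow0$. Substituting in (10) and letting $\varepsilon\downarrow0$ proves (i).

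### Part (ii)

We have $M\ge H$, so $\mathbf E_nW\ge p\,\mathbf E_nH-n$. This proves (ii) when $p\ge C_0\sqrt n$ for a suitable constant $C_0$. Assume from now on that $\ln n\le p\le C_0\sqrt n$.

Let $G'$ be the event that the state is central at all times in $[n/4,n/2]$. By (5), we can fix $\delta$ so that $\mathbf P_n\{G'\}\ge1/2$. Call $s$ a *middle step* if $t(s)\in[n/4,n/2]$. There are at least $\lfloor n/4p\rfloor$ middle steps.

A worker *holds* the open nodes in the subtree of its job. Let $h=\lceil2\sqrt n/\delta p\rceil$, so that $h\le C\sqrt n/p$. Call an expansion *light* if the worker holds at most $h$ nodes just before it. On $G'$, at most $p/2$ workers hold more than $h$ nodes when a middle step begins. Each of the others wastes the step or makes a light expansion.

Let $V$ count the light expansions made in middle steps by jobs whose first middle step begins in a central state. We have shown that $W+V\ge n/10$ on $G'$.

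To bound $\mathbf E_nV$, consider a job that holds $z$ nodes at the beginning of its first middle step, in a central state $(y,m)$. Let $Z_k$ be the number it holds after $k$ more of its own expansions, ignoring its budget. Only $k\le n/4$ can contribute to $V$, and then $m-k\ge n/4$. For $x\ge1$, the conditional probability of $Z_k=x$ under $\mathbf P_n$ is that under $\mathbf P$ multiplied by
$$f(y-z+x,\,m-k)/f(y,m),$$
which is bounded by (2). Using (4), the conditional expected contribution of the job is at most
$$C\sum_{k\ge0}\mathbf P\{1\le Z_k\le h\}\le C\sum_{k\ge0}\mathbf P\{k<F_z\le k+h^2\}=C\,\mathbf E\min(F_z,h^2).$$
This is at most $Ch^2$, and at most $Ch$ if $z=1$. All but at most $p$ of these jobs start in a middle step and so have $z=1$. Thus
$$n/20\le\mathbf E_nW+Ch\,\mathbf E_nR+Cph^2.$$
Since $ph^2\le Cn/p=o(n)$ and $R\le W$, we get $\mathbf E_nW\ge cn/h\ge cp\sqrt n$.

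### Part (iii)

If $b\ge n^{2/3}$, the first job leaves the other workers idle for at least $n^{2/3}$ steps. Otherwise, on $G'$, every expansion numbered between $n/3$ and $n/2$ belongs to a central job. Lemma 1 then gives $\mu_b\,\mathbf E_nR\ge cn$, and so $\mathbf E_nR\ge cn^{2/3}$. $\square$

## 6 Proof of Theorem 2

Let $L_s$ be the value of $L$ in step $s$, and let $\ell_j$ be its value when job $j$ starts. Algorithm 1 has the following elementary properties.

- We have $L_s\le Q(t(s))$ and $L_{s+1}\ge L_s-p$.
- A worker is idle in step $s$ only if $L_s<p$.
- Some job is always in progress, so at most $r+1$ steps share a value of $t(s)$.
- Job $j$ lasts at most $w(\ell_j)$ steps, where $w(y)=r+\beta(y)$.

Put $\lambda(y)=\ln y+3p$. Uniformly over $p\ge2$ and $y\ge Kp$, as $K\to\infty$,
$$\lambda(y)/y\to0,\qquad\beta(y)\to\infty,\qquad p\,w(y)/y^2\to0,\qquad p^2w(y)=O(y^2).\tag{11}$$
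Below, $K$ is a large fixed number. In particular, $2p\,w(y)\le y^2$ for $y\ge Kp$.

### The list rarely collapses

Take an oldest job among those in progress during step $s$. Let $a$ be its worker and $s^-$ its first step, and put $Y_s=Q(t(s^-))$. Then
$$s-s^-<w(Y_s).\tag{12}$$

The number of nodes that a job returns is one plus the sum of its increments. So $L_s$ is one plus the sum of the increments of all jobs finished before step $s$. These jobs include every expansion made before step $s^-$, and no later expansion of worker $a$. Therefore
$$L_s=Y_s+\sum_{i\ne a}\Sigma_i,\tag{13}$$
where $\Sigma_i$ is the sum of an initial segment of the increments of worker $i$ in steps $s^-,\dots,s-1$.

For $0<\gamma<1$, call step $s$ *$\gamma$-bad* if $Y_s\ge Kp$ and $L_s<(1-\gamma)Y_s$. Let $B_\gamma$ be the number of $\gamma$-bad steps plus the total size of the jobs started in them.

**Lemma 4.** *Fix $0<\gamma<1$ and $0<\alpha\le1$ with $\alpha<\kappa\gamma^2$. For every sufficiently large fixed $K$,*
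$$\mathbf E_nB_\gamma\le Cp^2\,16^p\,e^{-3\alpha p}\,n^{1-\alpha/2}.$$

*Proof.* Fix a small $\eta>0$ and consider the levels $y=Kp(1+\eta)^k$, $k\ge0$. For a given level let $w=w((1+\eta)y)$ and $u=\lceil\eta w\rceil$. Divide time into blocks $[t,t+u)$, where $t$ runs over the multiples of $u$ in $[0,n)$. A block is *hit* if some $\gamma$-bad step $s$ has $t(s^-)$ in the block and $y\le Y_s<(1+\eta)y$.

By (12), all such steps, and all expansions of the jobs started in them, occur between times $t$ and $t+u+2pw$. Thus a hit block contributes at most $Cpw$ to $B_\gamma$.

We estimate the probability of a hit under $\mathbf P$. Generate the tree by giving each worker its own i.i.d. sequence of increments, to be used in order. Let $\tau$ be the first time in the block at which $y\le Q<(1+\eta)y$, with $\tau=\infty$ if there is none. Lemma 3(a) for $t\ge y^2$ and Lemma 3(b) for $t<y^2$ give
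$$\mathbf P\{\tau<\infty\}\le Cy^2(t+y^2)^{-3/2}.\tag{14}$$

Given the history at $\tau$, the unused increments of the workers form independent random walks $S^1,\dots,S^p$. Let $q=u+w$ and define
$$D_i=\max_{0\le k\le k'\le q}(S^i_k-S^i_{k'}),\qquad U_i=\max_{0\le k\le q}S^i_k,\qquad\mathcal E=\Big[\sum_{i\ne a}D_i\ge\lfloor\gamma y\rfloor\text{ for some }a\Big].$$
Let $\tau'$ be the first time from $\tau$ on at which the following all hold: $Q\ge(1-\gamma)y$; no worker has used more than $q$ increments since $\tau$; and the increments used since $\tau$ already imply $\mathcal E$. This is a stopping time.

We claim that $\tau'<\infty$ if the block is hit, say through step $s$ with oldest job on worker $a$. From time $t(s^-)$ on, record for each worker $i\ne a$ the greatest amount by which its partial sum of increments has been below zero, and add these amounts. The total starts at 0 and grows by at most one per expansion. By (13), it exceeds $\gamma y$ at time $t(s)$.

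Consider the first moment at which the total equals $\lfloor\gamma y\rfloor$. The partial sum of worker $a$ is then nonnegative, since its job is unfinished. Hence $Q\ge Y_s-\gamma y\ge(1-\gamma)y$. Also, each worker has used at most $u+w$ increments since $\tau$. This proves the claim.

If $\tau'<\infty$, then $\mathcal E$ holds, $\tau'\le t+Cy^2$, and $Q(\tau')\le2y+\sum_iU_i$. By Lemma 3(c), given the history at $\tau$, the probability that the block is hit and $N=n$ is at most
$$\mathbf E\{f(Q(\tau'),n-\tau');\ \tau'<\infty\}\le\frac{C}{(n-t+y^2)^{3/2}}\ \mathbf E\Big\{\Big(2y+\sum_iU_i\Big)1_{\mathcal E}\Big\}.$$
Each $U_i$ is increasing in the increments and $1_{\mathcal E}$ is decreasing. By the inequality of Harris (1960), their covariance is at most zero. Doob's inequality and (11) give $\sum_i\mathbf EU_i\le2p\sigma\sqrt q\le Cy$. So the last expectation is at most $Cy\,\mathbf P\{\mathcal E\}$. Using (14) and dividing by $f(1,n)$, we find
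$$\mathbf P_n\{\text{the block is hit}\}\le C\,g(t,y)\,\mathbf P\{\mathcal E\}.\tag{15}$$

It remains to bound $\mathbf P\{\mathcal E\}$. Let $\varphi(\theta)=\mathbf Ee^{-\theta(\xi-1)}$. Since $\xi\ge0$ has finite variance, $\ln\varphi(\theta)\sim\sigma^2\theta^2/2$ as $\theta\downarrow0$. The process $J_k=\max_{i\le k}S_i-S_k$ is a submartingale, and by time reversal $J_q$ has the law of $\max_{k\le q}(-S_k)$. Doob's $L^2$ inequality, applied to $e^{\theta J_k/2}$ and then to $e^{-\theta S_k/2}$, gives $\mathbf Ee^{\theta D_i}\le16\,\varphi(\theta)^q$. Hence
$$\mathbf P\{\mathcal E\}\le p\,16^p\exp\big((p-1)q\ln\varphi(\theta)-\theta\lfloor\gamma y\rfloor\big).$$

Take $\theta=2\kappa\gamma\lambda(y)/y$. By (11), when $\eta$ is small and $K$ is large, $\theta$ is small and the ratio of $(p-1)q$ to $y^2/2\kappa\sigma^2\lambda(y)$ is close to one, uniformly in $p$ and $y$. The exponent divided by $\lambda(y)$ is then as close as we wish to $\kappa\gamma^2-2\kappa\gamma^2<-\alpha$. Thus
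$$\mathbf P\{\mathcal E\}\le p\,16^pe^{-3\alpha p}\,y^{-\alpha}.$$

Sum (15) over the blocks using Lemma 3(d), and recall that $w/u\le1/\eta$. This gives
$$\mathbf E_nB_\gamma\le Cp^2\,16^pe^{-3\alpha p}\sum_{\text{levels }y}y^{-\alpha}\min(y^2,n).$$
The terms decrease geometrically on both sides of $y=\sqrt n$, so the sum is $O(n^{1-\alpha/2})$. $\square$

Now fix $\gamma<1$ with $\kappa\gamma^2>1$, and fix $\varepsilon\in(0,1/2)$. Take $K$ so large that Lemma 4 applies to the pairs $(\gamma,1)$ and $(\varepsilon,\varepsilon^2)$. Since $16<e^3$,
$$\mathbf E_nB_\gamma\le C\sqrt n\ \text{ for all }p,\qquad\mathbf E_nB_\varepsilon=o(n)\ \text{ if }p=o(\ln n).\tag{16}$$
The idle time in $\gamma$-bad steps, together with the restart costs of jobs started in them, is therefore $O(p\sqrt n)$ on average. Call the other steps *good*. In a good step,
$$Y_s\le\max\big(Kp,\ L_s/(1-\gamma)\big).\tag{17}$$

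### Idle time

We adapt the critical path argument of Graham (1969). Suppose a worker is idle in a good step $s$. Then $L_s<p$, so $Y_s\le Cp$ by (17). The function $w$ is bounded on $[1,Cp]$ uniformly in $p$, so $s-s^-\le C$ by (12). Since $L$ falls by at most $p$ per step, every job in progress has $\ell_j\le Cp$. Each of them therefore ends within a constant number $C_1$ of steps.

The list is empty during step $s$. So within $C_1$ steps either the search ends, or the least depth of the root of a listed or running job increases. That depth never decreases and is at most $H$. Hence there are at most $C_1(H+1)$ such steps $s$, and
$$\mathbf E_nI\le Cp\sqrt n.\tag{18}$$

### The order of the number of jobs

First consider jobs started in good steps with $L_s<Kp$. Let $y=\lceil Kp/(1-\gamma)\rceil$ and divide time into blocks $[t,t+y^2)$. By (17), $t(s^-)$ lies in a block in which $Q$ visits $[1,y]$. By (12), the job ends by time $t+2y^2$. So each such block accounts for at most $2y^2$ jobs.

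If $y^2\le t\le n-2y^2$, then Lemma 3(a), (2) and (3) bound the $\mathbf P_n$-probability of such a visit by
$$Cn^{3/2}\cdot y^2t^{-3/2}\cdot y\,(n-t)^{-3/2}\le Cg(t,y).$$
There are at most three other blocks. By Lemma 3(d), the expected number of blocks with a visit is bounded. The expected number of these jobs is thus at most $C\min(p^2,n)\le Cp\sqrt n$.

Next let $\ell=2^iKp\le n$ with $i\ge0$, and let $R_\ell$ count the jobs started in good steps with $\ell\le L_s<2\ell$. Put $y=\lceil2\ell/(1-\gamma)\rceil$ and again use blocks $[t,t+y^2)$. For a given block, let $\tau$ be the first time in it at which $Q\in[1,y]$. Let $\mathcal J$ be the set of jobs with $\ell\le\ell_j<2\ell$ and $\tau\le t_j\le\tau+2y^2$; it is empty if there is no such $\tau$. By (12) and (17), each job counted by $R_\ell$ belongs to $\mathcal J$ for some block.

Membership in $\mathcal J$ is known when a job starts. Under $\mathbf P$, each member has conditional expected size at least $\mu:=\mu_{\beta(\ell)}$. Also $\sum_{\mathcal J}N_j\le3y^2$, and $y_j\ge\ell$ for $j\in\mathcal J$. By Lemma 3(c),
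$$\mathbf E\{|\mathcal J|;N=n\}=\mathbf E\sum_{j\in\mathcal J}f(y_j,m_j)\le\frac1\mu\,\mathbf E\sum_{j\in\mathcal J}N_jf(y_j,m_j)\le\frac{Cy^2\ \mathbf E\max_{j\in\mathcal J}y_j}{\mu\,(n-t+y^2)^{3/2}},$$
where an empty maximum is 0.

By Doob's inequality, the expected maximal rise of $Q$ in the $2y^2$ expansions after a stopping time is at most $Cy$. Apply this at $\tau$, with Lemma 3(a), if $t\ge y^2$. Apply it at $\tau_\ell$, with Lemma 3(b), if $t=0$. In both cases
$$\mathbf E\max_{j\in\mathcal J}y_j\le Cy^3(t+y^2)^{-3/2}.$$
Hence $\mathbf E_n|\mathcal J|\le Cg(t,y)\,y^2/\mu$. Lemma 3(d) and (3) now give
$$\mathbf E_nR_\ell\le\frac{C\min(\ell^2,n)}{\mu_{\beta(\ell)}}\le C\sqrt{p(\ln n+p)}\ \min(\ell,\,n/\ell).\tag{19}$$
The sum over $\ell$ is $O(\sqrt{pn\ln n}+p\sqrt n)$. With (16) and (18), this proves the first claim of Theorem 2.

### The leading constant

Let $p=o(\ln n)$, so that $p\sqrt n=o(\rho)$. Choose $\zeta\in(0,1)$ and define central states with $\delta=\zeta^3$. In this subsection $c$ and $C$ do not depend on $\zeta$. We split the jobs into three classes.

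*Jobs with $\ell_j<\zeta\sqrt n$.* By (16), (19) and the bound for $L_s<Kp$, their expected number is at most $(C\zeta+o(1))\rho$.

*Jobs with $\ell_j\ge\zeta\sqrt n$ that are not central.* They have $y_j\ge\zeta\sqrt n$ and $y_j^2/m_j\ge1/\zeta$. By (2),
$$f(y_j,m_j)\le C\zeta^{-2}n^{-1}e^{-c/\zeta}.$$
Let $b=\beta(\zeta\sqrt n)$. Under $\mathbf P$, consider all jobs with $\ell_j\ge\zeta\sqrt n$ and $t_j<n$. The sum of $\min(N_j,b)$ over them is at most $n+pb\le2n$, and it vanishes unless $Q$ reaches $\zeta\sqrt n$. Each term has conditional mean $\mu_b$. By Lemma 3(b), the expected number of these jobs is at most $2n/(\mu_b\zeta\sqrt n)\le CA\zeta^{-2}$.

Weighting each job by $f(y_j,m_j)/f(1,n)$, we see that the expected number of jobs in this class under $\mathbf P_n$ is at most
$$C\zeta^{-4}e^{-c/\zeta}A\sqrt n\le C\zeta\rho.$$

*Central jobs with $\ell_j\ge\zeta\sqrt n$.* Call this set $\mathcal C$. Here $\ell_j\le y_j\le\sqrt n/\delta$, so $\lambda(\ell_j)\sim\frac12\ln n$ and the budgets are $O(n/\ln n)$. By Lemma 1 and (7),
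$$\mathbf E_n|\mathcal C|=(1+o(1))\sqrt\kappa\,A\ \mathbf E_n\sum_{j\in\mathcal C}\frac{N_j}{\ell_j}.\tag{20}$$
By (16), jobs started in $\varepsilon$-bad steps contribute $o(\sqrt n)$ to the last expectation.

Any other job of $\mathcal C$, started in step $s$, has $\ell_j\ge(1-\varepsilon)Y_s$. This holds also when $Y_s<Kp$, because $Kp<\zeta\sqrt n$. In particular $Y_s\le2\sqrt n/\delta$. By (12), all expansions of the job then occur within $O(n/\ln n)$ of time $t(s^-)$. So if the job makes expansion number $t+1$, then $\ell_j\ge(1-\varepsilon)(Q(t)-\omega)$. Consequently
$$\frac1{\sqrt n}\,\mathbf E_n\sum_{j\in\mathcal C}\frac{N_j}{\ell_j}\le\mathbf E_n\left\{\frac1n\sum_{t<n}\frac1{\max\big(\zeta,\ (1-\varepsilon)(Q(t)-\omega)/\sqrt n\big)}\right\}+o(1).$$
The variable in braces is at most $1/\zeta$. By (5) and (6), the upper limit of the right side is at most $\sqrt{2\pi}/((1-\varepsilon)\sigma)$.

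Substituting in (20) and adding the three classes gives
$$\limsup_{n\to\infty}\frac{\mathbf E_nR}{\rho}\le\frac{\sqrt\kappa}{1-\varepsilon}+C\zeta .$$
Let $\zeta\downarrow0$ and then $\varepsilon\downarrow0$. Since $\mathbf E_nI=o(\rho)$ by (18), the proof is complete. $\square$

## 7 Discussion

In terms of running time, the least expected number of steps is
$$\frac np+\Theta\left(\sqrt n+\sqrt{\frac{n\ln n}{p}}\right).$$
When $p=o(\ln n)$, knowing $n$ and watching the workers do not improve even the leading constant of the overhead. Theorem 1(i) also shows that, for $p\le\ln n$, tolerating more idle time saves few restarts. Every policy with expected overhead at most $n^{1-\varepsilon}$, for some fixed $\varepsilon>0$, starts $\Omega(\sqrt{pn\ln n})$ jobs on average.

The results are asymptotic statements about expectations, and the logarithm in the lower bound comes from rare stalls. We have not tested Algorithm 1 experimentally, and the term $3p$ in $\beta$ was chosen to keep the proof simple. The lower bounds apply to budgeting as defined in Section 2: a job is a single subtree, its budget is set when it starts, and no node is expanded twice. The model also ignores congestion at the master.

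When $p$ is of order $\ln n$ or larger, we have found only the order of the least overhead. Its leading constant in that range remains open.
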